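# False Discovery Rate Control With Many Groups Under a Second-Moment Dependence Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Group Benjamini–Hochberg (GBH) procedure was introduced with an asymptotic guarantee for a fixed number of groups, weak dependence, and a positive fraction of discoveries. We replace these requirements by one condition. Let $D$ be an index bounding the second moments of the null counts within $K$ groups of $N$ hypotheses in total, and let $\Lambda=D\{1+\log\min(K,N/D)\}$. With conservative null-proportion estimates bounded away from zero, GBH controls the false discovery rate (FDR) asymptotically whenever the number of discoveries is of larger order than $\Lambda$. Under second-moment assumptions alone this order cannot be lowered, even by removing the logarithm. For estimates based on tail counts, we then give a modified procedure with finite-sample control when a suitable estimate of $D$ is available. For two-sided $t$-tests in the normal linear model, eleven residual degrees of freedom supply one. The resulting procedure controls the FDR for every covariance matrix, and under the original asymptotic assumptions it retains all but a vanishing fraction of the GBH discoveries. Its constants are too conservative for routine use.

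**Keywords:** Adaptive procedure; Group structure; Maximal inequality; Unknown covariance; Weak dependence

## 1. INTRODUCTION

The procedure of Benjamini and Hochberg (1995), abbreviated BH, treats all hypotheses alike. When they fall into groups with different amounts of signal, power can be gained by favoring the richer groups. Hu, Zhao, and Zhou (2010) proposed the GBH procedure for this purpose. With known null proportions it controls the FDR under positive regression dependence. For the version used in practice, in which the proportions are estimated, their Theorems 2 and 4 give asymptotic control. Like Storey, Taylor, and Siegmund (2004), they assume that the empirical distributions of the $p$-values converge and work with a positive limiting threshold. The number of groups is fixed.

Later work has obtained finite-sample control for data-driven weights, mainly under independence of the $p$-values or of prespecified folds (Nandi and Sarkar 2018; Ignatiadis and Huber 2021; Ignatiadis, Wang, and Ramdas 2026). Durand (2019) found asymptotically optimal group weights, and Zhang and Chen (2019) bounded the FDR of a GBH variant for equicorrelated normal statistics. The closest general result under dependence is due to Li and Barber (2019). It treats many classes of weights, assumes a Gaussian copula with a controlled condition number, and is informative only when the number of discoveries is of larger order than $\sqrt{N\log N}$.

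A separate difficulty is that the dependence is usually unknown. Even BH can exceed its level for correlated normal statistics (Dobriban 2026; Lei 2026), although the inflation is limited (Wei 2026). The correction of Benjamini and Yekutieli (2001) divides the level by about $\log N$. Fithian and Lei (2022) require known dependence, and Ghosh and Sarkar (2026) use confidence bounds for conditional variances from a Wishart sample. Oh (2026) uses residuals to certify that correlations are nonnegative before applying independently learned weights. That certificate needs correlations bounded away from zero and a sample size growing with the number of pairs checked.

This article strengthens the adaptive theorem of Hu, Zhao, and Zhou in three steps.

1. We prove a finite-sample FDR bound that involves only the second moments of the null counts within each group. For conservative estimates bounded away from zero, it gives asymptotic control whenever the number of discoveries is of larger order than $\Lambda$. The groups may be many and the signals sparse. Nothing further is assumed about the alternatives or about dependence between groups. In the setting of Li and Barber, with finitely many groups and bounded condition number, the number of discoveries need only tend to infinity.
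2. We show that the order $\Lambda$ is best possible under these assumptions. The two-stage GBH procedure can make a constant multiple of $\Lambda$ discoveries, all false.
3. For estimates based on tail counts, we remove the remainder from the bound by means of a data-driven check. For two-sided $t$-tests in the normal linear model with at least eleven residual degrees of freedom, this gives $\mathrm{FDR}\le\alpha$ for every $N$, every fixed grouping, and every covariance matrix. In that model, weak dependence is then needed only for power.

Section 2 gives the finite-sample results and Section 3 the asymptotic ones. Section 4 applies them to $t$-tests, and Section 5 is a summary. All proofs are in the Appendix.

## 2. THE GBH PROCEDURE UNDER DEPENDENCE

### 2.1 Preliminaries

The $p$-values $P_1,\dots,P_N\in(0,1]$ are divided into nonrandom groups $I_1,\dots,I_K$ of sizes $n_g$. Group $g$ contains $n_{g,0}=n_g\pi_{g,0}$ true nulls. Let $R_g(t)$ count its $p$-values that are at most $t$, and let $V_g(t)$ count the null ones among them. For thresholds $\mathbf t\in[0,1]^K$, put

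$$R(\mathbf t)=\sum_gR_g(t_g),\qquad V(\mathbf t)=\sum_gV_g(t_g),\qquad S(\mathbf t)=R(\mathbf t)+\sum_gn_gt_g .$$

The false discovery proportion is $\mathrm{FDP}=V/\max(R,1)$, and $\mathrm{FDR}=E(\mathrm{FDP})$. The target level is $\alpha\in(0,1)$.

**Definition 1** (Adaptive GBH at level $a$). Take estimates $\hat\pi_g\in[0,1]$ and a constant $\kappa\in(0,1]$.

1. Set $w_g=(1-\hat\pi_g)/\{\hat\pi_g\sum_hn_h(1-\hat\pi_h)\}$ and $t_g(r)=\min(1,\kappa arw_g)$.
2. Let $R_a=\max\{r\in\{0,\dots,N\}:R(\mathbf t(r))\ge r\}$.
3. Reject at the thresholds $\mathbf t=\mathbf t(R_a)$.

Here $w_g=\infty$ if $\hat\pi_g=0$, all weights are zero if all estimates equal one, and $0\cdot\infty=0$. The rejection sets increase with $a$, and

$$R(\mathbf t)=R_a,\qquad \sum_gn_g\hat\pi_gt_g\le\kappa aR_a. \tag{2.1}$$

The usual choice is $\kappa=1$. The constant is included to accommodate Example 1.

Fix $\lambda\in(0,1)$ and define

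$$\tilde\pi_g=\inf_{0\le s\le\lambda}\frac{n_g-R_g(s)}{n_g(1-s)},\qquad \pi_g^*=\min(\pi_{g,0},\tilde\pi_g).$$

We call the estimates *tail-type* if $\hat\pi_g\ge\kappa\tilde\pi_g$ for every $g$. Storey's estimator is tail-type for any cutoff in $[0,\lambda]$, even a data-driven one. So is the least-slope estimator of Benjamini and Hochberg (2000) when its search is confined to $[0,\lambda]$.

**Example 1** (The two-stage method). Let $\alpha'=\alpha/(1+\alpha)$, and let $r_g$ be the number of BH rejections at level $\alpha'$ within group $g$. The two-stage (TST) GBH procedure, based on Benjamini, Krieger, and Yekutieli (2006), has $\hat\pi_g=1-r_g/n_g$ and $\kappa=1-\alpha'$. Taking $s=\alpha'r_g/n_g$ shows that it is tail-type if $\lambda\ge\alpha'$.

### 2.2 A Finite-Sample Bound

**Definition 2** (Dependence index). Numbers $d_g\in(0,n_g]$ are *admissible* if

$$E\big[\{V_g(t)-n_{g,0}t\}_+^2\big]\le d_g(n_gt+d_g),\qquad 0\le t\le1. \tag{2.2}$$

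For an admissible choice, put $D=\sum_gd_g$ and $\Lambda=\Psi(D)$, where

$$\Psi(x)=x\{1+\log\min(K,N/x)\},\qquad 0<x\le N.$$

The choice $d_g=n_g$ is always admissible. The function $\Psi(x)$ is nondecreasing, and $\Psi(x)/x$ is nonincreasing.

**Example 2.** Suppose $\Pr(P_i\le t)\le t$ for the nulls, so that the left side of (2.2) is at most $\operatorname{Var}V_g(t)$. If each null $p$-value is pairwise independent of all but at most $d-1$ other nulls in its group, then $d_g=\min(d,n_g)$ is admissible. Under a Gaussian copula, the largest eigenvalue of the group's correlation matrix is admissible. This follows from the Hermite expansion of the variance, since entrywise powers of a correlation matrix do not increase its largest eigenvalue.

Throughout, fix $\gamma\in(0,1/3)$ and set

$$C=3(1-3\gamma)^{-1/3}+2/(1-\lambda).$$

**Theorem 1.** *For any joint distribution of the $p$-values and any admissible $d_g$, there is a random variable $M\ge0$ with $EM^3\le C^3$ such that, simultaneously for all $\mathbf t\in[0,1]^K$,*

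$$V(\mathbf t)\le\sum_gn_g\pi_g^*t_g+M\Lambda^\gamma S(\mathbf t)^{1-\gamma}. \tag{2.3}$$

Since (2.3) is simultaneous, the thresholds may depend on the data in any way. For constants $b,\tau>0$, let

$$\mathcal E=\{\hat\pi_g\ge\max(b\pi_g^*,\tau)\text{ for all }g\}.$$

**Corollary 1.** *For adaptive GBH at level $\alpha$ with any estimates, and for every $r>0$,*

$$\mathrm{FDR}\le\frac{\kappa\alpha}{b}+C\Big(1+\frac\alpha\tau\Big)\Big(\frac\Lambda r\Big)^\gamma+\Pr(0<R_\alpha<r)+\Pr(\mathcal E^c).$$

For tail-type estimates one may take $b=\kappa$. The leading term is then $\alpha$, and $\mathcal E$ requires only $\min_g\hat\pi_g\ge\tau$.

### 2.3 The Certified GBH Procedure

Removing the remainder requires information about $D$. We call a statistic $\hat D>0$ a *certificate* if

$$E(D/\hat D)\le1 \tag{2.4}$$

for some admissible choice of the $d_g$. It may use data other than the $p$-values, and it need not be independent of them. A known upper bound on $D$ is a certificate. Condition (2.4) is modeled on the reciprocal-moment condition for null-proportion estimators (Benjamini, Krieger, and Yekutieli 2006; Blanchard and Roquain 2009).

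A *slack function* is a nonrandom, nondecreasing map $\delta:(0,N]\to(0,\alpha]$ for which $\delta(x)/x^\gamma$ is nonincreasing. Constants qualify, and so does

$$\delta(x)=\frac{\alpha}{\gamma\log(e^{1/\gamma}+N/x)}. \tag{2.5}$$

**Definition 3** (Certified GBH).

1. Compute $\hat\Lambda=\Psi\{\min(\hat D,N)\}$ and $\hat\delta=\delta(\hat\Lambda)$.
2. Run adaptive GBH with tail-type estimates at level $\alpha-\hat\delta$, obtaining thresholds $\mathbf t$.
3. Report its rejections if

$$2C\hat\Lambda^\gamma S(\mathbf t)^{1-\gamma}\le\hat\delta R(\mathbf t). \tag{2.6}$$

   Otherwise reject nothing.

**Theorem 2.** *If $\hat D$ is a certificate, certified GBH has $\mathrm{FDR}\le\alpha$ for every $N$, $K$, and slack function. The same holds if Step 2 uses any data-dependent thresholds with $\sum_gn_g\tilde\pi_gt_g\le(\alpha-\hat\delta)R(\mathbf t)$.*

The second statement allows, for instance, thresholds chosen to maximize the number of discoveries, in the spirit of Durand (2019).

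## 3. GBH ASYMPTOTICS

Let $N\to\infty$ with $\alpha,\kappa,\lambda,\gamma$ fixed. The groups and the joint distribution may change with $N$.

### 3.1 How Many Discoveries Are Needed

For comparison, we record the setting of Hu, Zhao, and Zhou (2010) in our notation.

- **(W1)** $K$ is fixed, $n_g/N\to p_g>0$, and $\pi_{g,0}\to q_g\in(0,1)$.
- **(W2)** In each group, the empirical distribution functions of the null and alternative $p$-values converge pointwise in probability to $t$ and to a continuous $F_g(t)$, respectively, on $[0,1]$.
- **(W3)** $\hat\pi_g\to\zeta_g\in(0,1]$ in probability, and not all $\zeta_g$ equal one.

Write $H_g(t)=q_gt+(1-q_g)F_g(t)$ and

$$\omega_g=\frac{\kappa(1-\zeta_g)}{\zeta_g\sum_hp_h(1-\zeta_h)},\qquad G(u)=\sum_gp_gH_g\{\min(1,u\omega_g)\}.$$

- **(W4)** The point $x^*=\max\{x\in[0,1]:G(\alpha x)\ge x\}$ is positive, and $G(\alpha x)>x$ at points $x<x^*$ arbitrarily close to it.

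Condition (W4) expresses the positive limiting threshold and the strict crossing on which their proof relies. Some condition of this kind is necessary (Gontscharuk and Finner 2013).

**Theorem 3.** *Suppose $\Pr(\mathcal E)\to1$ for fixed $b,\tau>0$, and $R_\alpha/\Lambda\to\infty$ in probability. Then adaptive GBH satisfies*

$$\mathrm{FDP}\le\kappa\alpha/b+o_P(1),\qquad \mathrm{FDR}\le\kappa\alpha/b+o(1).$$

*If (W1)–(W4) hold and $\zeta_g\ge b_gq_g$ with $b_g>0$, these hypotheses are met, with suitable $d_g$ and $\tau$, for every $b\in(0,\min_gb_g)$.*

With $\kappa=1$, the last statement recovers the bound $\alpha/\min_gb_g+o(1)$ of their Theorem 4. The next result shows that $\Lambda$ cannot be replaced by a quantity of smaller order.

**Theorem 4.** *For each $\alpha$ there is $c>0$ with the following property. Let $K\to\infty$, $n\to\infty$, and $d\ge1$ be any integer sequences. There are $K$ independent groups, each of $dn$ true nulls with uniform $p$-values, such that $d_g=d$ is admissible and the TST GBH procedure satisfies*

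$$\max_g|\hat\pi_g-\pi_{g,0}|\to0,\qquad \Pr(R_\alpha\ge c\Lambda)\to1,\qquad \mathrm{FDR}\to1.$$

In this example the estimates are uniformly consistent and $R_\alpha/D\to\infty$ in probability. The logarithm in $\Lambda$ is therefore needed. It arises because different groups can be misleading at different scales of the threshold, and the weights select the misleading scale in each.

### 3.2 Comparison of the Certified and Adaptive Procedures

**Theorem 5.** *Suppose the estimates are tail-type, $\Pr(\min_g\hat\pi_g\ge\tau)\to1$ for some $\tau>0$, and $\hat D=O_P(D)$.*

*(a) If the slack is a constant $\delta<\alpha$ and $R_{\alpha-\delta}/\Lambda\to\infty$ in probability, certified GBH equals adaptive GBH at level $\alpha-\delta$ with probability tending to one.*

*(b) Use the slack (2.5). Suppose $\Lambda/N\to0$ and $R_a/\{\Lambda\log^{1/\gamma}(N/\Lambda)\}\to\infty$ in probability for some fixed $a<\alpha$. Then $\hat\delta\to0$ in probability, and certified GBH equals adaptive GBH at level $\alpha-\hat\delta$ with probability tending to one.*

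*(c) Use the slack (2.5). If (W1)–(W4) hold and $D/N\to0$, the certified discoveries form a subset of size $\{1-o_P(1)\}R_\alpha$ of the discoveries of adaptive GBH at level $\alpha$.*

Thus, at an arbitrarily small fixed cost in level, the check is passed above the same order $\Lambda$ that appears in Theorems 3 and 4.

## 4. APPLICATION TO $t$-TESTS WITH UNKNOWN COVARIANCE

Consider $N$ responses measured on independent normal samples with a common covariance matrix, and test one contrast of a linear model for each response. A two-sample expression study is the standard case. An orthogonal transformation of the samples gives independent vectors

$$Y_0\sim \mathrm N(\mu,\Sigma),\qquad Y_1,\dots,Y_\nu\sim \mathrm N(0,\Sigma), \tag{4.1}$$

where $\nu$ is the number of residual degrees of freedom. The matrix $\Sigma$ is unknown, has positive diagonal, and may be singular. Let $P_j$ be the two-sided $t$-test $p$-value for $\mu_j=0$, based on $Y_{0j}/(\nu^{-1}\sum_{l=1}^\nu Y_{lj}^2)^{1/2}$. With $\rho_{jk}$ denoting the correlations, set

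$$d_g=\frac1{n_g}\sum_{j,k\in I_g}\rho_{jk}^2. \tag{4.2}$$

The role of squared correlations in the variance of null counts is well known (Owen 2005; Efron 2010).

Assume $\nu\ge11$. Split $\{1,\dots,\nu\}$ into fixed sets $L_1,L_2,L_3$ of sizes $\nu_1,\nu_2\ge3$ and $\nu_3\ge5$. Put $\chi_j=\sum_{l\in L_3}Y_{lj}^2$ and

$$\hat D=\frac{\nu_3(\nu_3+2)}{(\nu_1-2)(\nu_2-2)}\sum_{l\in L_1}\sum_{m\in L_2}\sum_{g=1}^K\frac1{n_g}\Big(\sum_{j\in I_g}\frac{Y_{lj}Y_{mj}}{\chi_j}\Big)^2. \tag{4.3}$$

Squared inner products of independent observations are a standard means of estimating $\operatorname{tr}\Sigma^2$ (Chen, Zhang, and Zhong 2010). What we need in addition is a reciprocal moment that is bounded uniformly in $\Sigma$ at a fixed sample size. The $t$-tests still use all $\nu$ residuals.

**Theorem 6.** *In model (4.1) with $\nu\ge11$, the numbers (4.2) are admissible, and*

$$E(D/\hat D)\le1,\qquad E\hat D\le105D.$$

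*Hence certified GBH based on (4.3) has $\mathrm{FDR}\le\alpha$ for every $N$, $\mu$, $\Sigma$, and nonrandom grouping.*

*If $\nu$ is fixed, (W1) and (W2) imply $D/N\to0$. Under (W1)–(W4), with the slack (2.5), the procedure therefore retains a fraction $1-o_P(1)$ of the discoveries of adaptive GBH at level $\alpha$ with the same tail-type estimates.*

**Remark 1.** The constants have not been optimized. With $\gamma=1/4$, $\lambda=1/2$, and $\hat\delta=0.05$, the check (2.6) demands more than $10^{10}\hat\Lambda$ discoveries. Theorems 2, 5, and 6 show that finite-sample validity is compatible with the asymptotic power of GBH. They do not provide a tool for studies of ordinary size.

**Remark 2.** The FDP of a union of two rejection sets is at most the sum of their FDPs. One may therefore run certified GBH at level $\alpha-\beta$ and add the Benjamini–Yekutieli discoveries at level $\beta$. This keeps $\mathrm{FDR}\le\alpha$ and allows discoveries when (2.6) fails.

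## 5. SUMMARY

With conservative estimates bounded away from zero, adaptive GBH is asymptotically valid once its discoveries are of larger order than $D\{1+\log\min(K,N/D)\}$. Under second-moment assumptions alone, no smaller order suffices. For tail-type estimates, a certificate for $D$ turns the asymptotic guarantee into a finite-sample one. For two-sided $t$-tests in the normal linear model, eleven residual degrees of freedom provide such a certificate, whatever the covariance. Practical constants, certificates for nonnormal data, and groups learned from the same data are not addressed here.

## References

Benjamini Y, Hochberg Y. Controlling the False Discovery Rate: A Practical and Powerful Approach to Multiple Testing. Journal of the Royal Statistical Society, Ser B. 1995; 57:289–300.

Benjamini Y, Hochberg Y. On the Adaptive Control of the False Discovery Rate in Multiple Testing With Independent Statistics. Journal of Educational and Behavioral Statistics. 2000; 25:60–83.

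Benjamini Y, Krieger AM, Yekutieli D. Adaptive Linear Step-Up Procedures That Control the False Discovery Rate. Biometrika. 2006; 93:491–507.

Benjamini Y, Yekutieli D. The Control of the False Discovery Rate in Multiple Testing Under Dependency. The Annals of Statistics. 2001; 29:1165–1188.

Blanchard G, Roquain E. Adaptive False Discovery Rate Control Under Independence and Dependence. Journal of Machine Learning Research. 2009; 10:2837–2871.

Chen SX, Zhang LX, Zhong PS. Tests for High-Dimensional Covariance Matrices. Journal of the American Statistical Association. 2010; 105:810–819.

Dobriban E. The Benjamini–Hochberg Procedure Can Fail to Control the FDR for Correlated Two-Sided Gaussian Tests. 2026. arXiv:2607.12208.

Durand G. Adaptive p-Value Weighting With Power Optimality. Electronic Journal of Statistics. 2019; 13:3336–3385.

Efron B. Correlated z-Values and the Accuracy of Large-Scale Statistical Estimates. Journal of the American Statistical Association. 2010; 105:1042–1055.

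Fithian W, Lei L. Conditional Calibration for False Discovery Rate Control Under Dependence. The Annals of Statistics. 2022; 50:3091–3118.

Ghosh D, Sarkar SK. Further Results on Controlling the False Discovery Rate in Two-Sided Gaussian Mean Testing. 2026. arXiv:2608.21267.

Gontscharuk V, Finner H. Asymptotic FDR Control Under Weak Dependence: A Counterexample. Statistics and Probability Letters. 2013; 83:1888–1893.

Hommel G. Tests of the Overall Hypothesis for Arbitrary Dependence Structures. Biometrical Journal. 1983; 25:423–430.

Hu JX, Zhao H, Zhou HH. False Discovery Rate Control With Groups. Journal of the American Statistical Association. 2010; 105:1215–1227.

Ignatiadis N, Huber W. Covariate Powered Cross-Weighted Multiple Testing. Journal of the Royal Statistical Society, Ser B. 2021; 83:720–751.

Ignatiadis N, Wang R, Ramdas A. Tiny but Uniform Improvements of Adaptive BH Procedures via Compound e-Values. 2026. arXiv:2603.21424.

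Lei L. How Much Can Gaussian Dependence Inflate the Benjamini–Hochberg Procedure's FDR? 2026. arXiv:2607.14812.

Li A, Barber RF. Multiple Testing With the Structure-Adaptive Benjamini–Hochberg Algorithm. Journal of the Royal Statistical Society, Ser B. 2019; 81:45–74. (The result discussed is Theorem 2 of arXiv:1606.07926.)

Nandi S, Sarkar SK. Adapting BH to One- and Two-Way Classified Structures of Hypotheses. 2018. arXiv:1812.06551.

Oh S. Certifying a Sufficient Gaussian Dependence Regime for Learned Weighted FDR Control. 2026. arXiv:2611.33892.

Owen AB. Variance of the Number of False Discoveries. Journal of the Royal Statistical Society, Ser B. 2005; 67:411–426.

Storey JD, Taylor JE, Siegmund D. Strong Control, Conservative Point Estimation and Simultaneous Conservative Consistency of False Discovery Rates: A Unified Approach. Journal of the Royal Statistical Society, Ser B. 2004; 66:187–205.

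Wei Z. Uniform FDR Consistency of the Benjamini–Hochberg Procedure Under Gaussian Dependence. 2026. arXiv:2611.40273.

Zhang F, Chen X. A Uniform FDR Upper Bound for a Weighted FDR Procedure Under Exchangeability. 2019. arXiv:1910.10868.

## APPENDIX: PROOFS

### Proof of Theorem 1

The argument is a weighted form of the classical comparison between the Kolmogorov and Cramér–von Mises distances. For $0\le v\le n_g$, let

$$z_g(v)=\{V_g(v/n_g)-\pi_{g,0}v\}_+ .$$

Suppose $z_g(v)=u>0$. Then $u\le\pi_{g,0}(n_g-v)$, so $v+u\le n_g$. Since $V_g$ is nondecreasing, $z_g(v+y)\ge u-y$ for $0\le y\le u$. Hence

$$\int_v^{v+u}z_g(y)^2\,dy\ge u^3/3. \tag{A.1}$$

*Step 1: construction of $M$.* Put $\theta=1-3\gamma\in(0,1)$ and

$$A_g=\int_0^{n_g}\frac{z_g(v)^2}{(v+d_g)^2}\min\{1,(\Lambda/v)^\theta\}\,dv,\qquad B_g=\frac1{n_g^2}\int_0^{n_g}z_g(v)^2\,dv.$$

Let $A=\sum_gA_g$ and $B=\sum_gB_g$. By (2.2), $EB_g\le3d_g/2$ and

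$$EA_g\le d_g\log\{1+\min(\Lambda,n_g)/d_g\}+d_g/\theta.$$

Write $\ell=\Lambda/D\ge1$, so that $\min(K,N/D)=e^{\ell-1}$. Then

$$D^{-1}\sum_g\min(\Lambda,n_g)\le\min(K\ell,N/D)\le\ell e^{\ell-1}.$$

Jensen's inequality with weights $d_g/D$ gives

$$EA\le D\log(1+\ell e^{\ell-1})+D/\theta\le D(2\ell-1+1/\theta)\le2\Lambda/\theta.$$

Define

$$M_0=\max\Big\{1,\Big(\frac{12A+D}{\Lambda}\Big)^{1/3}\Big\},\qquad M_1=\Big(\frac{3B}{\Lambda}\Big)^{1/3},\qquad M=M_0+\frac{M_1}{1-\lambda}.$$

We have $EM_0^3\le26/\theta$ and $EM_1^3\le9/2$. Minkowski's inequality yields $EM^3\le C^3$.

*Step 2: the null counts.* Fix $\mathbf t$ and write $S=S(\mathbf t)$. If $S<\Lambda$, then $V(\mathbf t)\le S\le\Lambda^\gamma S^{1-\gamma}$, and (2.3) holds because $M\ge1$. Assume from now on that $S\ge\Lambda$.

Let $s_g=n_gt_g+R_g(t_g)$ and $u_g=z_g(n_gt_g)$, so that $n_gt_g+u_g\le s_g\le S$. If $d_g\le s_g$, then (A.1) gives

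$$A_g\ge(\Lambda/S)^\theta\,\frac{u_g^3}{12s_g^2}.$$

If $d_g>s_g$, then $u_g^3\le d_gs_g^2$. In both cases $u_g^3\le(12A_g+d_g)(S/\Lambda)^\theta s_g^2$. By Hölder's inequality,

$$V(\mathbf t)-\sum_gn_{g,0}t_g\le\sum_gu_g\le(12A+D)^{1/3}(S/\Lambda)^{\theta/3}S^{2/3}\le M_0\Lambda^\gamma S^{1-\gamma}. \tag{A.2}$$

*Step 3: the null proportions.* By (A.1), $\sup_vz_g(v)\le(3B_gn_g^2)^{1/3}$. For $s\le\lambda$,

$$n_{g,0}(1-s)\le n_{g,0}-V_g(s)+z_g(n_gs)\le n_g-R_g(s)+(3B_gn_g^2)^{1/3}.$$

Therefore $n_{g,0}\le n_g\pi_g^*+(3B_gn_g^2)^{1/3}/(1-\lambda)$. Using $t_g\le t_g^{2/3}$, Hölder's inequality, and $S\ge\Lambda$,

$$\sum_g(n_{g,0}-n_g\pi_g^*)t_g\le\frac{(3B)^{1/3}S^{2/3}}{1-\lambda}\le\frac{M_1\Lambda^\gamma S^{1-\gamma}}{1-\lambda}.$$

Adding this to (A.2) proves (2.3). ∎

### Proof of Corollary 1

On $\mathcal E$, (2.1) gives $\sum_gn_g\pi_g^*t_g\le\kappa\alpha R_\alpha/b$ and $S(\mathbf t)\le(1+\alpha/\tau)R_\alpha$. If also $R_\alpha>0$, Theorem 1 gives

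$$\mathrm{FDP}\le\kappa\alpha/b+(1+\alpha/\tau)M(\Lambda/R_\alpha)^\gamma. \tag{A.3}$$

Use (A.3) and $EM\le C$ on $\mathcal E\cap\{R_\alpha\ge r\}$. Elsewhere the FDP is at most one, and it is zero when $R_\alpha=0$. ∎

### Proof of Theorem 2

By (2.1), tail-type estimates satisfy $\sum_gn_g\tilde\pi_gt_g\le(\alpha-\hat\delta)R(\mathbf t)$. It thus suffices to prove the second statement. When rejections are reported, (2.3) and (2.6) give

$$\mathrm{FDP}\le\alpha-\hat\delta+\frac{M}{2C}\,\hat\delta\,(\Lambda/\hat\Lambda)^\gamma. \tag{A.4}$$

Since $\hat\delta\le\alpha$, this also holds when nothing is rejected.

Let $Q=\max(1,\Lambda/\hat\Lambda)$. The monotonicity of $\Psi(x)$ and $\Psi(x)/x$, together with $D\le N$, gives $Q\le\max(1,D/\hat D)$. Hence $EQ\le2$. Applying the two defining properties of $\delta$ in the cases $\hat\Lambda\ge\Lambda$ and $\hat\Lambda<\Lambda$, we find

$$\hat\delta\ge\delta(\Lambda)Q^{-\gamma},\qquad \hat\delta\,(\Lambda/\hat\Lambda)^\gamma\le\delta(\Lambda)Q^\gamma.$$

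Jensen's inequality gives $EQ^{-\gamma}\ge2^{-\gamma}$. Hölder's and Jensen's inequalities give

$$E(MQ^\gamma)\le(EM^3)^{1/3}(EQ^{3\gamma/2})^{2/3}\le2^\gamma C.$$

Taking expectations in (A.4),

$$\mathrm{FDR}\le\alpha-\delta(\Lambda)(2^{-\gamma}-2^{\gamma-1})\le\alpha. \qquad ∎$$

### Proof of Theorem 3

The FDP bound follows from (A.3), since $M=O_P(1)$. The FDR bound follows because the FDP is bounded.

Now assume (W1)–(W4). The convergence in (W2) is uniform in $t$, since the functions are monotone and the limits are continuous. By bounded convergence, the admissible choice

$$d_g=\max\Big[1,\ \sup_t\big(E\{V_g(t)-n_{g,0}t\}^2\big)^{1/2}\Big]$$

is $o(n_g)$. As $K$ is fixed, $\Lambda=o(N)$. Also $\Pr(\mathcal E)\to1$ for $b<\min_gb_g$ and $\tau<\min_g\zeta_g$.

Since $\kappa Nw_g\to\omega_g$ in probability, the thresholds of Definition 1 satisfy

$$\sup_{a\le\alpha,\ r\le N}\big|R(\mathbf t(r))/N-G(ar/N)\big|\to0$$

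in probability. For $\varepsilon>0$, the continuous function $G(\alpha x)-x$ is negative on $[x^*+\varepsilon,1]$. Consequently

$$R_\alpha/N\le x^*+o_P(1). \tag{A.5}$$

By (W4), there is $x_0\in(x^*-\varepsilon,x^*)$ with $G(\alpha x_0)>x_0$. By continuity, $G(ax_0)>x_0$ for some $a<\alpha$. Taking $r=\lfloor x_0N\rfloor$ shows that, for this $a$,

$$\Pr\{R_a\ge(x^*-\varepsilon)N\}\to1. \tag{A.6}$$

Since $R_\alpha\ge R_a$ and $x^*>0$, we obtain $R_\alpha/\Lambda\to\infty$ in probability. ∎

### Proof of Theorem 4

Tied $p$-values at several scales also underlie the extremal examples of Hommel (1983). Here they are arranged so that the second moments stay small.

*Construction.* Let $h=\lceil2/\alpha'\rceil$ and $m=\lfloor\frac12\log_2\min(K,n)\rfloor$. We may assume that $m\ge1$ and $h\sqrt n\le n$. First take $d=1$, and build the groups independently as follows.

Start from the points $x_i=i-U$, $i=1,\dots,n$, with $U$ uniform on $[0,1)$. Independently, select a scale $k\in\{0,\dots,m-1\}$ with probability $2^{-k}/(2h^2)$, and select no scale with the remaining probability. If $k$ is selected, replace all $x_i$ with $2^k<i\le h2^k$ by one common value $\xi$, uniform on $(2^k,h2^k]$. The $p$-values are the numbers $x_i/n$ in uniformly random order.

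Let $J(v)=\#\{i:x_i\le v\}$. Whatever the selection, $J(v)$ has conditional mean $v$ for $0\le v\le n$. Each $p$-value is therefore uniform. Moreover $|J(v)-v|\le1$, unless the selected scale satisfies $2^k<v<h2^k$, in which case $|J(v)-v|\le h2^k$. Thus

$$E\{J(v)-v\}^2\le1+\sum_{k\ge0:\,2^k<v}\frac{2^{-k}}{2h^2}\,h^24^k\le1+v,$$

which is (2.2) with $d_g=1$.

*The first stage.* The BH count $r_g$ is the largest $r$ with $J(\alpha'r)\ge r$. Since $J(v)\le\max(v+1,h2^{m-1})$, we have $r_g\le h\sqrt n$. Hence $1-\hat\pi_g\le h/\sqrt n$ for all $g$.

Let $\eta_g=h2^k$ if a scale $k$ is selected and $\xi\le2^{k+1}$, and let $\eta_g=0$ otherwise. Since $\alpha'h\ge2$, we have $r_g\ge\eta_g$. Furthermore,

$$E\eta_g=\frac{m}{2h(h-1)}\ge\frac{m}{2h^2},\qquad \operatorname{Var}\eta_g\le h\sqrt K\,E\eta_g.$$

By Chebyshev's inequality, $\Pr\{\sum_gr_g\ge Km/(4h^2)\}\to1$.

For general $d$, repeat each $p$-value $d$ times. Then (2.2) holds with $d_g=d$, each $r_g$ is multiplied by $d$, and the estimates are unchanged.

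*The second stage.* Suppose $r=\sum_gr_g>0$. Since $\kappa\alpha=\alpha'$, Definition 1 gives

$$t_g(r)=\min\{1,\alpha'r_g/(n_g\hat\pi_g)\}\ge\alpha'r_g/n_g.$$

Thus $R(\mathbf t(r))\ge r$, and so $R_\alpha\ge r$. Here $\Lambda=Kd\{1+\log\min(K,n)\}$, which is eventually at most $2Kdm$. It follows that $\Pr\{R_\alpha\ge\Lambda/(8h^2)\}\to1$. Every hypothesis is null, so the FDR tends to one. ∎

### Proof of Theorem 5

We have $\hat\Lambda/\Lambda\le\max(1,\hat D/D)=O_P(1)$. The properties of $\delta$ then give

$$\hat\delta=O_P\{\delta(\Lambda)\},\qquad \hat\Lambda^\gamma/\hat\delta=O_P\{\Lambda^\gamma/\delta(\Lambda)\}.$$

When $\min_g\hat\pi_g\ge\tau$, (2.1) gives $S(\mathbf t)\le(1+\alpha/\tau)R(\mathbf t)$. Hence (2.6) holds with probability tending to one provided that

$$\delta(\Lambda)\,(R_{\alpha-\hat\delta}/\Lambda)^\gamma\to\infty\quad\text{in probability}. \tag{A.7}$$

This proves (a).

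In (b), $\delta(\Lambda)$ has order $1/\log(N/\Lambda)$, so $\hat\delta\to0$ in probability. Then $R_{\alpha-\hat\delta}\ge R_a$ with probability tending to one, and (A.7) follows.

In (c), $\Lambda/N\to0$. For $\varepsilon\in(0,x^*)$, the level $a$ in (A.6) satisfies the hypothesis of (b). With probability tending to one, the certified set therefore contains the GBH set at level $a$. It is always contained in the GBH set at level $\alpha$. Combine (A.5) with (A.6), and let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 6

The $p$-values, $D$, and $\hat D$ are unchanged when a response is rescaled. We may thus assume that $\Sigma$ has unit diagonal.

*Step 1: admissibility.* For a true null $j$, the variable $1\{P_j\le t\}-t$ is a centered even function $f$ of the standard normal vector $(Y_{0j},\dots,Y_{\nu j})$. Its Hermite expansion $f=\sum_if_i$ therefore contains only degrees $i\ge2$. The vectors belonging to two nulls $j,k$ have cross-covariance $\rho_{jk}I$. By Mehler's formula,

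$$\operatorname{Cov}(1\{P_j\le t\},1\{P_k\le t\})=\sum_{i\ge2}\rho_{jk}^i\,Ef_i^2\le\rho_{jk}^2\,t.$$

Summing over null pairs gives $\operatorname{Var}V_g(t)\le d_gn_gt$. Since $EV_g(t)=n_{g,0}t$ and $1\le d_g\le n_g$, the numbers (4.2) are admissible.

*Step 2: the certificate.* Let $\phi$ be a nonnegative quadratic form. Let $X_1,\dots,X_k$, with $k\ge3$, be independent copies of a centered normal vector for which $E\phi(X_1)>0$. After diagonalization, $\sum_l\phi(X_l)/E\phi(X_1)$ is a convex combination of chi-squared variables with $k$ degrees of freedom. It is positive almost surely, and convexity of $1/x$ gives

$$E\Big[\frac1{\sum_l\phi(X_l)}\Big]\le\frac1{(k-2)E\phi(X_1)}. \tag{A.8}$$

Let $T_1$ be the sum in (4.3) without its leading constant, and put

$$T_2=\sum_{m\in L_2}\sum_g\frac1{n_g}\sum_{j,k\in I_g}\frac{\rho_{jk}Y_{mj}Y_{mk}}{\chi_j\chi_k},\qquad T_3=\sum_g\frac1{n_g}\sum_{j,k\in I_g}\frac{\rho_{jk}^2}{\chi_j\chi_k}>0.$$

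Given the vectors indexed by $L_3$, $T_2$ is a sum of the form in (A.8), with $k=\nu_2$ and $E\phi=T_3$. Given those indexed by $L_2\cup L_3$, so is $T_1$, with $k=\nu_1$ and $E\phi=T_2$. Two applications of (A.8) give

$$E(1/T_1)\le\frac{E(1/T_3)}{(\nu_1-2)(\nu_2-2)}.$$

The weights $\rho_{jk}^2/(n_gD)$ sum to one. By convexity and the Cauchy–Schwarz inequality,

$$E(D/T_3)\le\sum_g\sum_{j,k\in I_g}\frac{\rho_{jk}^2}{n_gD}\,E(\chi_j\chi_k)\le\nu_3(\nu_3+2).$$

This proves $E(D/\hat D)\le1$, and Theorem 2 gives FDR control.

Next, $ET_1=\nu_1\nu_2ET_3$. The Cauchy–Schwarz inequality also gives $E\{1/(\chi_j\chi_k)\}\le1/\{(\nu_3-2)(\nu_3-4)\}$. Hence

$$\frac{E\hat D}{D}\le\frac{\nu_1}{\nu_1-2}\cdot\frac{\nu_2}{\nu_2-2}\cdot\frac{\nu_3(\nu_3+2)}{(\nu_3-2)(\nu_3-4)}\le3\cdot3\cdot\frac{35}3=105.$$

*Step 3: (W1) and (W2) imply $D=o(N)$.* Fix $g$, and let

$$\bar P=\frac1{n_g}\sum_{j\in I_g}P_j,\qquad \bar Y=\frac1{n_g}\sum_{k\in I_g}Y_{1k}^2 .$$

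The bounded variable $\bar P$ converges in probability to a constant, so its variance tends to zero. Since $\operatorname{Var}\bar Y\le2$, we have $\operatorname{Cov}(\bar P,\bar Y)\to0$.

Define $\psi(\mu_j)=\operatorname{Cov}(P_j,Y_{1j}^2)$. Given the other observations of response $j$, which are independent of $Y_{1j}$, the $p$-value $P_j$ is almost surely strictly increasing in $Y_{1j}^2$. Thus $\psi$ is positive everywhere, and it is continuous by dominated convergence. Also

$$E(Y_{1k}^2-1\mid Y_{0j},\dots,Y_{\nu j})=\rho_{jk}^2(Y_{1j}^2-1),$$

so that

$$\operatorname{Cov}(\bar P,\bar Y)=\frac1{n_g^2}\sum_{j,k\in I_g}\psi(\mu_j)\rho_{jk}^2.$$

Fix $t\in(0,1)$, and choose $u>0$ such that $\Pr(P_j\le t)\ge1/2$ whenever $|\mu_j|>u$. At most $2ER_g(t)$ responses in the group have $|\mu_j|>u$. Separating these from the rest,

$$\frac{d_g}{n_g}\le\frac{\operatorname{Cov}(\bar P,\bar Y)}{\min_{|x|\le u}\psi(x)}+\frac{2ER_g(t)}{n_g}\longrightarrow2H_g(t).$$

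The function $H_g$ is continuous, and $H_g(0)=0$ because the $p$-values are positive. Letting $t\downarrow0$ gives $d_g/n_g\to0$, and hence $D/N\to0$.

Finally, $\hat D=O_P(D)$ by Step 2, and (W3) keeps the estimates away from zero with probability tending to one. Theorem 5(c) completes the proof. ∎
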